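\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{OP}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{bound}{Bound}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Comparing Affine Estimates with Valid and Asymptotically Sharp c-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The c-value of Trippe, Deshpande and Broderick quantifies the evidence that one estimate is more accurate than another on the dataset at hand. It is computed from a lower confidence bound on the difference in loss. For general affine estimates of an $N$-dimensional Gaussian mean, their bound is approximate: its coverage is guaranteed only up to an error of order $\kappa^2/\sqrt N$, where $\kappa$ is a condition number. It also remains conservative as $N$ grows.

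We give a closed-form, non-randomized bound with at least nominal coverage for every dimension, parameter, covariance and pair of affine estimates. The two-sided normal quantile in the earlier bound is replaced, in the limit, by the one-sided quantile, and we show that no valid bound is tighter to first order. The proof rests on a sharp, dimension-free tail inequality for the likelihood ratio of two arbitrary Gaussian distributions.
\end{abstract}

\noindent{\it Keywords:} Decision Theory, Normal Means, Loss Estimation, Quadratic Forms, Shrinkage

\section{Introduction}\label{sec:intro}

An analyst who has computed two estimates of the same parameter would like to know which one is closer to the truth. \citet{TDB}, henceforth TDB, turned this question into a problem of frequentist inference. They bound from below, with confidence $\alpha$, the amount by which an alternative estimate reduces the loss of a default estimate, and they recommend the alternative when the bound is positive. Two things are required of such a bound:
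\begin{enumerate}
\item It should hold with probability at least $\alpha$, whatever the parameter.
\item It should lie as close to the true reduction in loss as the first requirement allows.
\end{enumerate}

All three case studies of TDB use their bound for affine estimates under correlated Gaussian noise. The guarantee for that bound (TDB, Theorem 4.1) states, for symmetric smoothing matrices, that
\begin{equation}\label{eq:old}
\text{coverage}\ \ge\ \alpha-10\sqrt2\,C_1\,\kappa^2/\sqrt N,\qquad C_1\le1.88,
\end{equation}
where $\kappa$ is the condition number of the rescaled difference of the two matrices. With the stated constant, \eqref{eq:old} cannot certify 95\% coverage at any nominal level unless $N>2.8\times10^5\kappa^4$. It says nothing when the difference is singular, as happens when both estimates preserve the grand mean. The bound also spends half of its error probability on a nuisance parameter, a cost that persists in the limit. In this paper we construct a bound that meets the first requirement without error and the second to first order.

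\paragraph{Coverage in every dimension.}
Our bound has coverage at least $\alpha$ with no condition on dimension, rank, symmetry or conditioning. In the setting of \eqref{eq:old} it satisfies
\begin{equation}\label{eq:new}
\alpha\ \le\ \text{coverage}\ \le\ \alpha+C_\alpha\,\kappa/\sqrt N,
\end{equation}
and $N/\kappa^2$ may be replaced by the stable rank of the rescaled difference.

\paragraph{Optimal tightness.}
As the stable rank grows, the gap between our bound and the true reduction in loss has a normal limit. No valid bound, randomized or not, falls within a given distance of the truth with larger limiting probability. This holds at each parameter value when the alternative shrinks more than the default, and on average over a local neighborhood otherwise.

\subsection{Organization and contributions}
Section~\ref{sec:tail} states the likelihood ratio inequality behind our results, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:special} explains the construction for normal means. Section~\ref{sec:affine} gives the general bound and our theorems on its coverage and optimality. Section~\ref{sec:extend} treats data-dependent shrinkage and an unknown noise level. Section~\ref{sec:discussion} describes what remains open. Proofs are in the Appendix.

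\section{A normal tail bound for likelihood ratios}\label{sec:tail}

We first recall the framework of TDB. Given data $y$, a default estimate $\hat\theta(y)$ and an alternative $\theta^*(y)$, the \emph{win} is
\[
W(\theta,y):=\|\hat\theta(y)-\theta\|^2-\|\theta^*(y)-\theta\|^2 .
\]
We call a statistic $b(y,\alpha)$ \emph{valid} at level $\alpha$ if
\begin{equation}\label{eq:valid}
\pr_\theta[W(\theta,y)\ge b(y,\alpha)]\ge\alpha\quad\text{for all }\theta .
\end{equation}
If $b$ is valid at all levels, the c-value $c(y):=\inf\{\alpha\in[0,1]: b(y,\alpha)\le0\}$ satisfies $\pr_\theta[W\le0,\ c(y)>\alpha]\le1-\alpha$. Switching to the alternative when $c(y)>\alpha$ then increases the loss with probability at most $1-\alpha$ (TDB, Theorems 2.2 and 2.3).

We will express the unobserved part of the win through a log likelihood ratio $\Lambda$. Markov's inequality gives $\pr[\Lambda>z^2/2]\le e^{-z^2/2}$, which is too weak for our purpose: at $z=1.645$ it gives $0.26$, where we want $0.05$. Our first main result recovers the normal tail exactly. Throughout, $\Phi$ is the standard normal distribution function and $z_p:=\Phi^{-1}(p)$.

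\begin{theorem}\label{thm:tail}
Let $P_0$ and $P_1$ be Gaussian distributions on $\R^N$ with arbitrary means and positive definite covariances $\Sigma_0$ and $\Sigma_1$. Let $\omega:=\max\{1,\opnorm{\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}}\}$. Then for every $z>0$,
\begin{equation}\label{eq:tail}
P_0\left[\log\frac{dP_1}{dP_0}>\frac{z^2}{2}+\frac12\log\omega\right]\le\Phi(-z).
\end{equation}
\end{theorem}

Although the covariances may differ in all $N$ directions, the correction $\frac12\log\omega$ involves only one eigenvalue.

\begin{remark}[Sharpness]
Take $P_0=\Nor(0,1)$ and $P_1=\Nor(z,1/\omega)$ with $\omega\ge1$. The event in \eqref{eq:tail} is then the interval $\big(z,\ z(\omega+1)/(\omega-1)\big)$. Equality holds when $\omega=1$, and for each fixed $\omega$ the ratio of the two sides tends to one as $z\to\infty$. Hence $\frac12\log\omega$ cannot be replaced by any smaller function of $\omega$.
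\end{remark}

\subsection{Related work}\label{sec:related}

\paragraph{Inference on the realized loss.}
Like the bound of TDB, ours is centered at the unbiased estimate of \citet{Stein}. Its variance estimate comes from the second order Stein formula \citep{Stein,BZ21}. \citet{BZ21,BZ23} develop second moment bounds and normal approximations from that formula. Their results apply to nonlinear estimates, but do not give finite-sample coverage at a normal quantile. Exponential inequalities for quadratic forms \citep{LM} hold in finite samples, at the price of the multiplier $\{2\log(1/(1-\alpha))\}^{1/2}$. At the 95\% level this is $2.45$, compared with $1.96$ for TDB and $1.645$ for the optimum. \citet{Zhang} gives information bounds for estimating sums of unobserved random variables in i.i.d.\ mixture models. Theorem~\ref{thm:optimal} is in the same spirit, for one-sided bounds and without an i.i.d.\ structure.

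\paragraph{Selective inference.}
\citet{Yang} obtain exact intervals for the inner product of the mean with the direction of a projection of the data, by conditioning on that direction. Their result yields exact bounds on the win when the noise is isotropic and $\hat\theta-\theta^*$ is a multiple of a projection of $y$. The argument needs the direction of $\hat\theta-\theta^*$ to stay constant as $y$ moves along it, which fails for general affine estimates.

\paragraph{Normal bounds on tail probabilities.}
Inequalities comparing a signed root likelihood ratio with a normal variable are known for the binomial, gamma and some other one-parameter families \citep{ZS,Harremoes}. We are not aware of an earlier version of Theorem~\ref{thm:tail}. Its proof combines two classical devices: inversion along a path of steepest descent, used for quadratic forms by \citet{Rice}, and the polar form of the normal tail \citep{Craig}. The likelihood ratio to which we apply it is a finite-dimensional case of the Gaussian change of variables formula \citep{Ramer}. Reserving a small error probability for a nuisance parameter is the method of \citet{BB}.

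\section{Special case: shrinking normal means}\label{sec:special}

Let $y=\theta+\epsilon$ with $\epsilon\sim\Nor(0,I_N)$ and $N\ge2$, and let $P$ project onto the vectors whose entries sum to zero. As in Section 3 of TDB, we compare $\hat\theta(y)=y$ with the Lindley--Smith estimate $\theta^*(y)=y-\lambda Py$, where $\lambda\in(0,1)$ is fixed. This case only illustrates the method, since it is also within reach of \citet{Yang}.

\subsection{Constructing the bound}
The win is $2\lambda\,\epsilon^\top Py-\lambda^2\|Py\|^2$, so we need a lower bound on $\epsilon^\top Py$. For $t>0$, the affine change of variables $\epsilon\mapsto\epsilon+tPy$ shows that
\[
(N-1)\log(1+t)-t\,\epsilon^\top Py-\tfrac12t^2\|Py\|^2
\]
is the log likelihood ratio of two Gaussian laws for $\epsilon$, with $\omega=(1+t)^2$. By Theorem~\ref{thm:tail} and $\log(1+t)\ge t-t^2/2$, with probability at least $\Phi(z)$,
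\[
\epsilon^\top Py\ \ge\ N-2-\frac{t\hat\sigma^2}{2}-\frac{z^2}{2t},\qquad \hat\sigma^2:=\|Py\|^2+N-1 .
\]
The best choice, $t=z/\hat\sigma$, is not allowed because it depends on the data. However, $t$ may depend on $\theta$, so we can tune it to the median of $\hat\sigma$. The right side is stationary at the best $t$, so the tuning error has only a second order effect. We can therefore control that error at a very small probability $\beta$. The result is the following case of Bound~\ref{bound:affine} below.

\begin{bound}[Normal means: shrinkage toward the grand mean]\label{bound:LS}
For $\alpha\in[\frac12,1)$ and $\beta\in(0,1-\alpha)$, set
\[
b(y,\alpha):=2\lambda\Big(N-2-z_{\alpha+\beta}\sqrt{\|Py\|^2+N-1+z_{1-\beta/2}^2}\Big)-\lambda^2\|Py\|^2 .
\]
\end{bound}

\subsection{A numerical illustration}
Take $N=50$ and $\lambda=1/2$, as in the simulations of TDB, and suppose $\|Py\|^2=100$. The unbiased estimate of the win is $24$. At $\alpha=0.95$, Approximate Bound 4.1 of TDB evaluates to $-3.1$. Bound~\ref{bound:LS} with $\beta=0.0005$ evaluates to $2.1$, and so certifies an improvement.

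\section{General affine estimates under correlated noise}\label{sec:affine}

Now let $y=\theta+\epsilon$ with $\epsilon\sim\Nor(0,\Sigma)$, where $\Sigma$ is known and positive definite. Let $\hat\theta(y)=Ay+k$ and $\theta^*(y)=Cy+\ell$, and put $G(y):=\hat\theta(y)-\theta^*(y)$. We assume $A\ne C$, since otherwise the unobserved part of the win is exactly normal. Define
\[
J:=\Sigma^{1/2}(A-C)\Sigma^{1/2},\qquad e:=\Sigma^{-1/2}\epsilon,\qquad m:=\Sigma^{1/2}G(\theta),
\]
so that $g:=\Sigma^{1/2}G(y)=m+Je$ is observed. Expanding the squares gives $W=\widehat W+2D$, where
\[
\widehat W:=\|\hat\theta(y)-y\|^2-\|\theta^*(y)-y\|^2+2\tr J,\qquad D:=e^\top g-\tr J .
\]
We summarize $J$ by
\[
\lambda:=\opnorm J,\qquad f:=\tfrac12\|J+J^\top\|_F,\qquad K:=\|J\|_F^2/f^2,\qquad \eta:=\lambda/f,
\]
and postpone the degenerate case $f=0$ to Remark~\ref{rem:skew}. The error $D$ has mean zero and variance $V(\theta):=\|m\|^2+2f^2$. The number $K\ge1$ measures asymmetry. If $J$ is symmetric, then $K=1$, the stable rank of $J$ is $\eta^{-2}$, and $\eta\le\kappa/\sqrt N$ with $\kappa$ the condition number of $J$.

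\begin{bound}[Correlated Gaussian noise: any two affine estimates]\label{bound:affine}
Let $\hat\sigma^2:=\max\{\|g\|^2+\tr(J^2),\,f^2\}$. Let $\gamma:=0$ if $J$ is symmetric and positive semidefinite, and $\gamma:=K\lambda$ otherwise. For $\alpha\in[\frac12,1)$ and a non-random $\beta\in(0,1-\alpha)$, set $b(y,\alpha):=\widehat W-2M(y,\alpha)$, where
\begin{equation}\label{eq:margin}
M(y,\alpha):=z_{\alpha+\beta}\sqrt{\hat\sigma^2+K\lambda^2z_{1-\beta/2}^2}\;+\;\lambda\;+\;\tfrac12\gamma\,z_{\alpha+\beta}^2 .
\end{equation}
The default choice is $\beta=(1-\alpha)\eta^2/(2+2\eta^2)$. Set $b(y,\alpha):=b(y,\frac12)$ for $\alpha<\frac12$, and $b(y,1):=-\infty$.
\end{bound}

Our second main result is that this bound needs no error term like the one in \eqref{eq:old}.

\begin{theorem}[Coverage]\label{thm:coverage}
For every $N$, $\Sigma$, $A$, $C$, $k$, $\ell$, $\theta$ and $\alpha$, Bound~\ref{bound:affine} satisfies
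\[
\pr_\theta[W(\theta,y)\ge b(y,\alpha)]\ge\alpha .
\]
In particular, its c-value has the guarantees of Theorems 2.2 and 2.3 of TDB.
\end{theorem}

\begin{remark}[Skew-symmetric differences]\label{rem:skew}
If $J+J^\top=0$, let $f$ be any positive number and take $K:=1+\|J\|_F^2/f^2$. Theorem~\ref{thm:coverage} holds with the same proof. The remaining results of this section assume $J+J^\top\neq0$.
\end{remark}

\paragraph{Degree of conservatism.}
The next result describes the whole distribution of the gap $W-b$. Together with Theorem~\ref{thm:coverage} it gives \eqref{eq:new}.

\begin{theorem}[Distribution of the gap]\label{thm:gap}
Let $\alpha\in[\frac12,1)$ and $K\le K_0$, and use the default $\beta$. There is a constant $C_0$, depending only on $\alpha$ and $K_0$, such that for all $\theta$,
\[
\sup_{h\in\R}\Big|\pr_\theta\big[W-b(y,\alpha)\le2h\sqrt{V(\theta)}\big]-\Phi(h-z_\alpha)\Big|\le C_0\,\eta .
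\]
In particular, the coverage is at most $\alpha+C_0\eta$.
\end{theorem}

\begin{remark}[Comparison with the bound of TDB]\label{rem:compare}
Their Approximate Bound 4.1 equals $\widehat W-2z_{(1+\alpha)/2}\sqrt{U+2f^2}$ for a statistic $U\ge\max\{0,\|g\|^2-\|J\|_F^2\}$. Since $2f^2=\|J\|_F^2+\tr(J^2)$, it never exceeds $\widehat W-2z_{(1+\alpha)/2}\,\hat\sigma$. Now take $J$ symmetric, $\alpha=0.95$ and $\beta=0.005$. Then
\[
M\le1.696\sqrt{\hat\sigma^2+7.9\lambda^2}+\lambda+1.44\gamma .
\]
This is below $1.959\,\hat\sigma<z_{0.975}\,\hat\sigma$ when $\hat\sigma\ge12\lambda$, or when $\hat\sigma\ge8\lambda$ and $\gamma=0$. So our bound is strictly larger than theirs \emph{on every dataset} once the stable rank is at least $144$, or at least $64$ if $J$ is positive semidefinite.
\end{remark}

\begin{remark}[The term $\lambda$]
The plain normal margin $z_\alpha\hat\sigma$ is not valid, and neither is $z_\alpha\hat\sigma+c\lambda$ for any $c<1$. Take $N=1$, $J=1$ and $m\to\infty$. On $\{|e|\le\sqrt m\}$, the event $D<-z_\alpha\hat\sigma-c$ reads $e<-z_\alpha+(1-c)/m+o(1/m)$. Its probability eventually exceeds $1-\alpha$.
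\end{remark}

\paragraph{Optimality.}
The limit in Theorem~\ref{thm:gap} cannot be improved by any other construction.

\begin{theorem}[No valid bound is tighter]\label{thm:optimal}
Fix $\alpha\in[\frac12,1)$. Consider a sequence of problems in which $\eta\to0$ and $K$ is bounded, and any sequence of parameters $\theta_n$. Let $\pr_\pi$ denote probability when $\theta\sim\Nor(\theta_n,\tau^2\Sigma)$, with $\tau^2=\sqrt\eta$. If the bounds $b'$, possibly randomized, satisfy \eqref{eq:valid}, then for every $h\ge0$,
\[
\limsup_{n\to\infty}\ \pr_\pi\big[W-b'\le2h\sqrt{V(\theta_n)}\big]\le\Phi(h-z_\alpha).
\]
For Bound~\ref{bound:affine} with the default $\beta$, the probability converges to the right side. If $J+J^\top$ is positive semidefinite, both statements also hold with $\tau=0$, that is, at $\theta_n$ itself.
\end{theorem}

\section{Extending the bound}\label{sec:extend}

\subsection{Data-dependent amounts of shrinkage}
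Theorem~\ref{thm:coverage} is a statement about $\epsilon^\top G(y)$. It therefore survives multiplication of $G$ by any nonnegative function of the data.

\begin{corollary}\label{cor:scalar}
Suppose $\hat\theta(y)-\theta^*(y)=\varrho(y)G_0(y)$, where $G_0$ is affine and non-constant and $\varrho\ge0$ is measurable. Compute $J$ and $M$ from $G_0$. Then
\[
\|\hat\theta(y)-y\|^2-\|\theta^*(y)-y\|^2+2\varrho(y)\{\tr J-M(y,\alpha)\}
\]
is valid at each level $\alpha\in[\frac12,1)$.
\end{corollary}

For example, the alternative may move from one affine estimate toward another by a weight chosen from the data in any way. Taking $G_0(y)=y$ covers the James--Stein estimate and its positive part, for every $N\ge3$, $\theta$ and $\Sigma$. The guarantee of TDB for the James--Stein estimate (their Theorem 5.1) is asymptotic, and assumes $\Sigma=I_N$ and bounded $\|\theta\|^2/N$.

\subsection{Unknown noise level}
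Suppose that $\epsilon\sim\Nor(0,\nu^2\Sigma)$ with $\nu$ unknown, and that we have an independent estimate $\hat\nu^2\sim\nu^2\chi^2_n/n$. Remark 3.3 of TDB suggests minimizing a known-variance bound over a confidence interval for $\nu^2$. That puts a confidence limit in the leading term $\nu^2\tr J$. Because Theorem~\ref{thm:coverage} allows indefinite matrices, we can use $\hat\nu^2$ there instead.

\begin{corollary}\label{cor:variance}
Let $J$ be symmetric, $\alpha\in[\frac12,1)$ and $0<\beta<(1-\alpha)/2$. Put $z:=z_{\alpha+2\beta}$, $a:=\tr J/n$ and $\tilde\lambda:=\max\{\lambda,|a|\}$. Let $\bar\nu^2$ be $n\hat\nu^2$ divided by the $\beta$-quantile of $\chi^2_n$, and let
\[
\widetilde M:=z\sqrt{\bar\nu^2\big(\|g\|^2+na^2\hat\nu^2\big)+\bar\nu^4\big(\|J\|_F^2+na^2+\tilde\lambda^2z_{1-\beta/2}^2\big)}+\bar\nu^2\tilde\lambda\big(1+\tfrac12z^2\big),
\]
where $g=\Sigma^{1/2}G(y)$. Then, for all $\theta$ and $\nu$, with probability at least $\alpha$,
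\[
W\ge\|\hat\theta(y)-y\|^2-\|\theta^*(y)-y\|^2+2\hat\nu^2\tr J-2\widetilde M .
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

For affine estimates of a Gaussian mean, one closed-form bound on the win is both valid in finite samples and optimal to first order. The results have several limits. When the stable rank is small, our bound remains valid, but it need not exceed the approximate bound of TDB. Theorem~\ref{thm:optimal} compares lower confidence bounds; it does not cover switching rules that control the probability of a harmful switch by other means. The proof of Theorem~\ref{thm:tail} uses the exact moment generating function of a quadratic form, so it does not reach non-Gaussian models such as logistic regression.

One question concerns the role of $\beta$. For positive semidefinite $J$, we do not know whether the simpler margin $z_\alpha\hat\sigma+\lambda$ is always valid. A version of Theorem~\ref{thm:tail} that holds uniformly over the parameter $t$ of Section~\ref{sec:special} would show that it is.

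\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:tail}}

We write the tail probability as an average of an angle along a contour, and then bound that angle by its value for a normal variable. Let $\HH$ be the open upper half-plane. Logarithms and square roots are principal branches.

\paragraph{Step 1: the moment generating function.}
After an affine change of variables, $P_0=\Nor(0,I_N)$ and $P_1$ is the product of the laws $\Nor(\mu_j,(1+u_j)^{-1})$, where $-1<u_j\le u:=\omega-1$. Let
\[
X:=\log\frac{dP_1}{dP_0}-\frac12\log\omega-\frac{z^2}2 .
\]
Completing the square in each coordinate shows that, whenever $1+u_j\re s>0$ for all $j$,
\begin{equation}\label{eq:mgf}
\E e^{sX}=\frac{e^{\Xi(s)}}{\sqrt{1+us}},
\end{equation}
where
\begin{equation}\label{eq:Xi}
\Xi(s):=-\frac{z^2s}{2}+\sum_j\left[a_j\big\{s\log(1+u_j)-\log(1+u_js)\big\}+c_j\frac{s(s-1)}{1+u_js}\right].
\end{equation}
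Here $c_j=(1+u_j)\mu_j^2/2$ and $a_j=\frac12$, with one exception. If $u>0$, we set $a_j=0$ for one index with $u_j=u$. The term so removed, together with the shift $-\frac12\log\omega$ in $X$, gives the denominator in \eqref{eq:mgf}.

We now perturb $X$ to avoid degenerate cases. Adding an independent $\Nor(-\delta,2\delta)$ variable adds $\delta s(s-1)$ to $\Xi$. Adding $\delta\log(1+v)-vY$, for an independent gamma variable $Y$ with shape $\delta$ and scale one, adds a term with $(a_j,c_j,u_j)=(\delta,0,v)$. We make the first addition, and the second with $v=u$ and with $v=-\frac12$. The perturbed variables $X_\delta$ converge to $X$ in probability as $\delta\downarrow0$, so $\pr[X>0]\le\liminf\pr[X_\delta>0]$. After merging terms with equal $u_j$, we may therefore assume \eqref{eq:mgf} and \eqref{eq:Xi} together with the following:
\begin{itemize}
\item $a_j>0$ whenever $u_j\ne0$, and some $u_j$ is negative;
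\item one term has $u_j=0$, and its coefficient $c_j$, which we call $c_*$, is positive.
\end{itemize}

Formula \eqref{eq:Xi} defines an analytic function on $\HH$ and near the interval $\mathcal I:=\{s\in\R:1+u_js>0\text{ for all }j\}$. It satisfies
\begin{equation}\label{eq:infty}
\Xi(s)=c_*s^2+O(|s|)\qquad\text{as }|s|\to\infty\text{ in }\HH .
\end{equation}
The expression in braces in \eqref{eq:Xi} equals $\int_0^{u_j}\frac{v}{1+v}\,\frac{s(s-1)}{1+vs}\,dv$. Hence
\begin{equation}\label{eq:psi}
\Xi(s)=s\psi(s),\qquad \psi(s):=-\frac{z^2}2+\int\frac{s-1}{1+vs}\,\rho(dv),
\end{equation}
for a finite positive measure $\rho$ with compact support in $(-1,u]$ and a nonzero absolutely continuous part. For $s\in\HH$,
\begin{equation}\label{eq:pick}
|\psi'(s)|=\left|\int\frac{1+v}{(1+vs)^2}\,\rho(dv)\right|<\int\frac{1+v}{|1+vs|^2}\,\rho(dv)=\frac{\im\psi(s)}{\im s}.
\end{equation}
The inequality is strict because the argument of $1+vs$ is strictly increasing in $v$. In particular, $\psi$ maps $\HH$ into $\HH$.

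\paragraph{Step 2: the contour.}
On $\mathcal I$ we have $\Xi''(s)=\int2(1+v)(1+vs)^{-3}\rho(dv)>0$. Also $\Xi(0)=0$, $\Xi(1)=-z^2/2$, and $\Xi\to+\infty$ at the right endpoint of $\mathcal I$, which is finite and exceeds one. So $\Xi$ has a unique minimizer $\hat s>0$ in $\mathcal I$, and $E_0:=-\Xi(\hat s)\ge z^2/2$.

Let $\Gamma:=\{s\in\HH:\im\Xi(s)=0\}$. A real product of two points of $\HH$ is negative, so $E:=-\Xi(s)>0$ on $\Gamma$. There $\psi(s)=-E/s$, and \eqref{eq:pick} gives $|s^2\psi'(s)|<E$. Writing $s=re^{i\phi}$, we obtain
\begin{equation}\label{eq:cross}
\frac{\partial}{\partial\phi}\im\Xi(re^{i\phi})=\re\{s\,\Xi'(s)\}=-E+\re\{s^2\psi'(s)\}<0\qquad\text{on }\Gamma .
\end{equation}

Next let $x\in\R\setminus\{0,\hat s\}$, and let $s\in\HH$ tend to $x$ along the circle $|s|=|x|$. We claim that $\im\Xi(s)$ eventually has the sign of $x-\hat s$. If $x\in\mathcal I$, this is the sign of $\Xi'(x)$, and the claim follows.

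Suppose $x$ lies to the right of $\mathcal I$. The terms of \eqref{eq:Xi} with $1+u_jx>0$ have imaginary parts tending to zero. At least one term has $1+u_jx\le0$, and each such term has $u_j<0$. For these, $-a_j\arg(1+u_js)$ tends to $a_j\pi$ or $a_j\pi/2$. The imaginary part of $s(s-1)/(1+u_js)$ tends to zero if $1+u_jx<0$. It tends to $+\infty$ if $1+u_jx=0$, because $x(x-1)>0$. Thus $\im\Xi(s)$ is eventually positive. To the left of $\mathcal I$ the relevant $u_j$ are positive and all these signs are reversed. This proves the claim.

By \eqref{eq:cross}, every zero of $\phi\mapsto\im\Xi(re^{i\phi})$ in $(0,\pi)$ is a strict downcrossing. By the claim, there is then exactly one zero when $r>\hat s$ and none when $r<\hat s$. There is none when $r=\hat s$ either, since the implicit function theorem would continue it to smaller $r$. The same theorem shows that $\Gamma$ is a smooth curve $s(r)$, $r>\hat s$, with $|s(r)|=r$.

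Because $\hat s$ is a nondegenerate critical point, a smooth arc of $\Gamma$ leaves $\hat s$ at a right angle to the real axis. Hence $s(r)\to\hat s$ as $r\downarrow\hat s$. By \eqref{eq:infty}, $E\to\infty$ and $\arg s(r)\to\pi/2$ as $r\to\infty$. Since $\Xi'\ne0$ on $\Gamma$ by \eqref{eq:cross}, $E$ increases strictly from $E_0$ to $\infty$ along $\Gamma$. We use $E$ to parametrize the curve.

\paragraph{Step 3: inversion.}
The variable $X$ has an independent normal component, so the inversion formula converges absolutely. With conjugate symmetry it gives
\[
\pr[X>0]=\frac1{2\pi i}\int_{\hat s-i\infty}^{\hat s+i\infty}\frac{\E e^{sX}}{s}\,ds=\frac1\pi\im\int_{\hat s}^{\hat s+i\infty}\frac{e^{\Xi(s)}}{s\sqrt{1+us}}\,ds .
\]
The last integrand is analytic on $\HH$ and near $\hat s$. By \eqref{eq:infty}, it decays faster than exponentially in the sector $|\arg s-\pi/2|\le\pi/8$, which eventually contains both the vertical ray and $\Gamma$. By Cauchy's theorem we may integrate along $\Gamma$ instead.

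Put $w:=\sqrt{1+us}$. The function $\log s-2\log(1+w)$ has derivative $1/(sw)$. Let $\vartheta(E)$ be its imaginary part along $\Gamma$. It is continuous and bounded, and $\vartheta(E_0)=0$. Since $e^{\Xi}=e^{-E}$ is real on $\Gamma$, integration by parts gives
\begin{equation}\label{eq:angle}
\pr[X>0]=\frac1\pi\int_{E_0}^\infty e^{-E}\,d\vartheta(E)=\frac1\pi\int_{E_0}^\infty\vartheta(E)\,e^{-E}\,dE .
\end{equation}

\paragraph{Step 4: bounding the angle.}
Let $s\in\Gamma$. Substitute $\psi(s)=-E/s$ in \eqref{eq:psi}, add $z^2/2$ to both sides, and multiply by $(1+us)/(s-1)$. Expanding in partial fractions yields
\[
\int\frac{1+us}{1+vs}\,\rho(dv)=\frac{uz^2}{2}+\frac Es-\frac{\omega(E-z^2/2)}{s-1}.
\]
The integrand has imaginary part $(u-v)\im s/|1+vs|^2\ge0$. Taking imaginary parts on the right, we find
\begin{equation}\label{eq:key1}
\frac{|s-1|^2}{|s|^2}\le\omega\Big(1-\frac{z^2}{2E}\Big).
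\end{equation}
We also have
\begin{equation}\label{eq:key2}
\omega\sin^2\vartheta\le\frac{|s-1|^2}{|s|^2}.
\end{equation}
Indeed, if $u=0$, then $\vartheta=\arg s$, and $|1-1/s|$ is at least the distance $\sin\vartheta$ from $1$ to the line through $0$ and $1/s$. If $u>0$, then $us/(1+w)^2=(w-1)/(w+1)$, so $\sin\vartheta=2\im w/|w^2-1|$. Moreover $(s-1)/s=(w^2-\omega)/(w^2-1)$. So \eqref{eq:key2} follows from the identity
\[
|w^2-\omega|^2=(|w|^2-\omega)^2+4\omega(\im w)^2 .
\]

Together, \eqref{eq:key1} and \eqref{eq:key2} give $\cos^2\vartheta(E)\ge z^2/(2E)>0$. As $\vartheta$ is continuous and starts at zero, it stays in $(-\pi/2,\pi/2)$, and so $\vartheta(E)\le\arccos(z/\sqrt{2E})$. By \eqref{eq:angle},
\[
\pr[X>0]\le\frac1\pi\int_{z^2/2}^\infty\arccos\Big(\frac z{\sqrt{2E}}\Big)e^{-E}\,dE .
\]
The right side is the probability that the first coordinate of a standard bivariate normal vector exceeds $z$, written in polar coordinates with radius $\sqrt{2E}$. It equals $\Phi(-z)$. \qed

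\subsection{Proof of Theorem~\ref{thm:coverage}}

It suffices to show that $\pr[-D\le M]\ge\alpha$ for $\alpha\in[\frac12,1)$ and any $m\in\R^N$. Write $z:=z_{\alpha+\beta}>0$. We use two facts about $K$:
\begin{equation}\label{eq:K}
\|J\|_F^2\le K\hat\sigma^2,\qquad\|g\|^2\le\hat\sigma^2-\tr(J^2)\le K\hat\sigma^2 .
\end{equation}
Both follow from $\hat\sigma\ge f$ and $\tr(J^2)=(2-K)f^2$. They also hold under the convention of Remark~\ref{rem:skew}, where $\tr(J^2)=(1-K)f^2$.

\paragraph{Step 1: a non-random $t$.}
Let $t>0$ satisfy $t\gamma<1$. Then $\det(I+tJ)>0$. With $\varphi_N$ the standard normal density on $\R^N$, the function $e\mapsto\varphi_N\big(e+t(m+Je)\big)\det(I+tJ)$ is a Gaussian density with precision matrix $(I+tJ)^\top(I+tJ)$. Apply Theorem~\ref{thm:tail} with this law as $P_1$ and $P_0=\Nor(0,I_N)$. Here $\frac12\log\omega\le\log(1+t\lambda)\le t\lambda$. So with probability at least $\alpha+\beta$,
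\begin{equation}\label{eq:event}
\log\det(I+tJ)-t\,e^\top g-\tfrac12t^2\|g\|^2\le\tfrac12z^2+t\lambda .
\end{equation}
We claim that
\begin{equation}\label{eq:logdet}
\log\det(I+tJ)\ge t\tr J-\frac{t^2}2\tr(J^2)-\frac{t^2\hat\sigma^2}2\cdot\frac{t\gamma}{1-t\gamma}.
\end{equation}
If $\gamma=0$, apply $\log(1+x)\ge x-x^2/2$ to the eigenvalues of $tJ$, which are nonnegative. Otherwise $t\lambda\le t\gamma<1$, and we may expand the left side as $\sum_{p\ge1}(-1)^{p+1}t^p\tr(J^p)/p$. Since $|\tr(J^p)|\le\lambda^{p-2}\|J\|_F^2$, the terms with $p\ge3$ sum in absolute value to at most $t^3\lambda\|J\|_F^2/\{3(1-t\lambda)\}$. Now \eqref{eq:K} gives \eqref{eq:logdet}.

Combining \eqref{eq:event} and \eqref{eq:logdet} with $\|g\|^2+\tr(J^2)\le\hat\sigma^2$ gives
\[
-D\le\lambda+\frac{z^2}{2t}+\frac{t\hat\sigma^2}{2(1-t\gamma)} .
\]
For a non-random $r>0$, choose $t$ by $1/t=\gamma+r/z$. We conclude that, with probability at least $\alpha+\beta$,
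\begin{equation}\label{eq:fixed}
-D\le\lambda+\frac{\gamma z^2}2+\frac z2\Big(r+\frac{\hat\sigma^2}r\Big).
\end{equation}

\paragraph{Step 2: the choice of $r$.}
The Gaussian isoperimetric inequality \citep{Borell} implies that an $L$-Lipschitz function of $e$ differs from its median by more than $Lx$ with probability at most $2\Phi(-x)$. As a function of $\|g\|$, the statistic $\hat\sigma$ has slope $0$ or $\|g\|/\hat\sigma$, which is at most $\sqrt K$ by \eqref{eq:K}. So $\hat\sigma$ is $\sqrt K\lambda$-Lipschitz in $e$. Let $\sigma_0$ be its median, and put
\[
d:=\sqrt K\,\lambda\,z_{1-\beta/2},\qquad r:=\sqrt{\sigma_0^2+d^2}.
\]
Then $|\hat\sigma-\sigma_0|\le d$ with probability at least $1-\beta$.

On that event, $\hat\sigma^2\le(\sigma_0+d)^2\le r^2+2rd$. Also $\hat\sigma^2\ge r^2-2rd$. This is trivial if $r\le2d$; otherwise $\sigma_0>d$, and $\hat\sigma^2\ge(\sigma_0-d)^2\ge r^2-2rd$. Therefore
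\[
\frac14\Big(r+\frac{\hat\sigma^2}r\Big)^2=\hat\sigma^2+\frac{(\hat\sigma^2-r^2)^2}{4r^2}\le\hat\sigma^2+d^2 .
\]
With \eqref{eq:fixed} and a union bound, this gives $-D\le M$ with probability at least $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

We use the following known normal approximation.

\begin{lemma}\label{lem:clt}
Let $\Psi$ be a polynomial of degree at most two in a standard normal vector, with Hessian $H$ and variance $v>0$. The total variation distance between the law of $\Psi$ and $\Nor(\E\Psi,v)$ is at most $9\opnorm H/\sqrt v$.
\end{lemma}
\begin{proof}
Theorem 2.2 of \citet{Chatterjee} bounds this distance, for any twice continuously differentiable $\Psi$ with finite fourth moment, by $2\sqrt5\,(\E\|\nabla\Psi\|^4)^{1/4}(\E\opnorm{\nabla^2\Psi}^4)^{1/4}/v$. Here $\nabla\Psi=a+He$ for some vector $a$, and $v=\|a\|^2+\frac12\|H\|_F^2$. As $\nabla\Psi$ is Gaussian, $\E\|\nabla\Psi\|^4\le3(\E\|\nabla\Psi\|^2)^2\le12v^2$. Finally, $2\sqrt5\cdot12^{1/4}<9$.
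\end{proof}

The quantity $(W-b)/2=D+M$ is positively homogeneous of degree one in $(m,J)$, so we may assume $V(\theta)=1$. Then $f^2\le\frac12$, $\lambda\le\eta$ and $\|J\|_F^2\le K_0$. We may also assume $\eta\le\frac14$, by taking $C_0\ge4$. Implied constants below depend only on $\alpha$ and $K_0$.

With the default $\beta$ we have $z_{\alpha+\beta}=z_\alpha+O(\eta^2)$ and $\lambda^2z_{1-\beta/2}^2\le2\eta^2\log(1/\beta)=O(\eta)$. Let $\Delta:=\|g\|^2+\tr(J^2)-1$. It has mean zero and, by the Gaussian Poincar\'e inequality, variance at most $4\lambda^2\E\|g\|^2=O(\eta^2)$. By Chebyshev's inequality, $|\Delta|\le\sqrt\eta$ outside an event of probability $O(\eta)$. When $|\Delta|\le\sqrt\eta$, we have $1+\Delta\ge\frac12\ge f^2$. Hence $\hat\sigma^2=1+\Delta$, and
\[
D+M=\Psi+z_\alpha+O(\eta),\qquad\Psi:=D+\tfrac12z_\alpha\Delta .
\]
The polynomial $\Psi$ has mean zero and standard deviation $1+O(\eta)$. Its Hessian $J+J^\top+z_\alpha J^\top J$ has norm $O(\eta)$. By Lemma~\ref{lem:clt}, its distribution function is uniformly within $O(\eta)$ of $\Phi$. Since $\Phi$ is Lipschitz, the first assertion follows. Letting $h\uparrow0$ gives the bound on coverage. \qed

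\subsection{Proof of Theorem~\ref{thm:optimal}}

We construct a second prior under which the data have a similar distribution but the win is smaller. Put
\[
x:=\Sigma^{-1/2}(y-\theta_n),\qquad\mu:=\Sigma^{-1/2}(\theta-\theta_n),\qquad q:=(b'-\widehat W)/2 .
\]
In this proof $m$ denotes $\Sigma^{1/2}G(\theta_n)$. Then $x=\mu+e$, $g=m+Jx$ and $(W-b')/2=D-q$. Dividing $m$, $J$ and $q$ by $\sqrt{V(\theta_n)}$, we may assume $\|m\|^2+2f^2=1$. Thus $\lambda\to0$ and $\|J\|_F$ is bounded.

For fixed $a\ge0$, let $\pr_a$ denote probability under the prior
\[
\mu\sim\Nor(am,S_a),\qquad S_a:=\tau^2I+a(J+J^\top),
\]
so that $\pr_0=\pr_\pi$. The matrix $S_a$ is positive semidefinite for large $n$. When $\tau^2=\sqrt\eta$ this follows from $\lambda\le\eta$, and when $\tau=0$ it follows from the extra hypothesis. In both cases $\opnorm{S_a}\to0$.

\paragraph{Step 1: the shift in the win.}
Define the statistic $T:=x^\top g-(1+\tau^2)\tr J$. Then
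\[
T-D=\mu^\top m+\mu^\top J\mu+\mu^\top Je-\tau^2\tr J .
\]
Under $\pr_a$ this has mean $a\|m\|^2+a^2m^\top Jm+2af^2=a+o(1)$. The variances of the three random terms are at most, respectively,
\[
\opnorm{S_a},\qquad2f^2\opnorm{S_a}^2+4a^2\lambda^2\opnorm{S_a},\qquad a^2\lambda^2+\|J\|_F^2\opnorm{S_a}.
\]
All three tend to zero. Hence, for each $a\ge0$,
\begin{equation}\label{eq:shift}
T-D\to a\quad\text{in }\pr_a\text{-probability}.
\end{equation}

\paragraph{Step 2: the distribution of the data.}
Let $a>0$. Under $\pr_a$, $x\sim\Nor(am,I+S_a)$. After a rotation and division by $\sqrt{1+\tau^2}$, its coordinates $\xi_j$ are independent. They are $\Nor(0,1)$ under $\pr_0$ and $\Nor(d_j,1+v_j)$ under $\pr_a$, where $\max_j|v_j|\to0$ and $\sum_j(d_j^2+v_j^2/2)\to a^2$. The log likelihood ratio of the data is
\[
\Lambda=\sum_j\frac{v_j(\xi_j^2-1)+2d_j\xi_j}{2(1+v_j)}+\frac12\sum_j\Big\{\frac{v_j-d_j^2}{1+v_j}-\log(1+v_j)\Big\}.
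\]
Under $\pr_0$ its mean tends to $-a^2/2$ and its variance to $a^2$. By Lemma~\ref{lem:clt}, it converges in law to $\Nor(-a^2/2,a^2)$.

Let $B$ be any event determined by the data and the auxiliary randomization. For every $c>0$,
\[
\pr_0[B]\le c\,\pr_a[B]+\E_0(1-ce^\Lambda)_+ .
\]
For $c=\exp(az_\alpha-a^2/2)$, the last term converges to $\Phi(a-z_\alpha)-c(1-\alpha)$. Consequently,
\begin{equation}\label{eq:NP}
\limsup\pr_a[B]\le1-\alpha\quad\Longrightarrow\quad\limsup\pr_0[B]\le\Phi(a-z_\alpha).
\end{equation}

\paragraph{Step 3: conclusion.}
Fix $\delta>0$, and take $a:=h+2\delta$ and $B:=\{T-q\le h+\delta\}$. By \eqref{eq:shift} and the validity of $b'$,
\[
\pr_a[B]\le\pr_a[D<q]+o(1)\le1-\alpha+o(1).
\]
By \eqref{eq:shift} under $\pr_0$, and then \eqref{eq:NP},
\[
\limsup\pr_0[D-q\le h]\le\limsup\pr_0[B]\le\Phi(h+2\delta-z_\alpha).
\]
Letting $\delta\downarrow0$ proves the inequality. Finally, $\E_0\|J\mu\|^2=\tau^2\|J\|_F^2\to0$, so $V(\theta)/V(\theta_n)\to1$ in $\pr_0$-probability. Theorem~\ref{thm:gap} is uniform in $\theta$ and $h$. Averaging it over the prior shows that Bound~\ref{bound:affine} attains the limit. \qed

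\subsection{Proofs of Corollaries~\ref{cor:scalar} and~\ref{cor:variance}}

For any two estimates, $W=\|\hat\theta-y\|^2-\|\theta^*-y\|^2+2\epsilon^\top(\hat\theta-\theta^*)$. By Theorem~\ref{thm:coverage}, $\epsilon^\top G_0(y)\ge\tr J-M$ with probability at least $\alpha$. Multiplying by $\varrho(y)\ge0$ proves Corollary~\ref{cor:scalar}.

For Corollary~\ref{cor:variance}, let $e:=\Sigma^{-1/2}\epsilon/\nu$, and represent $n\hat\nu^2$ as $\nu^2\|e'\|^2$ with $e'\sim\Nor(0,I_n)$ independent of $e$. The vector $(g/\nu,\,-ae')$ is an affine function of $(e,e')$ with matrix $\operatorname{diag}(J,-aI_n)$. This matrix is symmetric, with trace zero, operator norm $\tilde\lambda$ and squared Frobenius norm $\|J\|_F^2+na^2$. The corresponding error $D$ is $\{\epsilon^\top G(y)-\hat\nu^2\tr J\}/\nu^2$.

Apply Theorem~\ref{thm:coverage} at level $\alpha+\beta$ and multiply by $\nu^2$. With probability at least $\alpha+\beta$, the quantity $\hat\nu^2\tr J-\epsilon^\top G(y)$ is at most the expression for $\widetilde M$ with $\nu$ in place of $\bar\nu$. That expression is increasing in $\nu$, and $\nu\le\bar\nu$ with probability $1-\beta$. A union bound completes the proof. \qed

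\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2021)]{BZ21}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49, 1864--1903.

\bibitem[Bellec and Zhang(2023)]{BZ23}
Bellec, P.~C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Annals of Statistics} 51. arXiv:1912.11943.

\bibitem[Berger and Boos(1994)]{BB}
Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

\bibitem[Borell(1975)]{Borell}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30, 207--216.

\bibitem[Chatterjee(2009)]{Chatterjee}
Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.

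\bibitem[Craig(1991)]{Craig}
Craig, J.~W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575.

\bibitem[Harremo\"es(2016)]{Harremoes}
Harremo\"es, P. (2016). Bounds on tail probabilities for negative binomial distributions. \emph{Kybernetika} 52, 943--966.

\bibitem[Laurent and Massart(2000)]{LM}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.

\bibitem[Ramer(1974)]{Ramer}
Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis} 15, 166--187.

\bibitem[Rice(1980)]{Rice}
Rice, S.~O. (1980). Distribution of quadratic forms in normal random variables: evaluation by numerical integration. \emph{SIAM Journal on Scientific and Statistical Computing} 1, 438--448.

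\bibitem[Stein(1981)]{Stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.

\bibitem[Trippe et~al.(2021)]{TDB}
Trippe, B.~L., Deshpande, S.~K. and Broderick, T. (2021). Confidently comparing estimates with the c-value. arXiv:2102.09705.

\bibitem[Yang et~al.(2016)]{Yang}
Yang, F., Barber, R.~F., Jain, P. and Lafferty, J. (2016). Selective inference for group-sparse linear models. arXiv:1607.08211.

\bibitem[Zhang(2005)]{Zhang}
Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Annals of Statistics} 33, 2022--2041.

\bibitem[Zubkov and Serov(2013)]{ZS}
Zubkov, A.~M. and Serov, A.~A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory of Probability and Its Applications} 57, 539--544.

\end{thebibliography}
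\end{document}
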